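# Optimal Sparsifying Kernels for Polygonal Images with Random Edge Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quasi maximum likelihood criterion for a sparsifying kernel, due to Bronstein, Bronstein, Zibulevsky and Zeevi, on large point-sampled polygons. Suppose that there are $m\ge2$ independent uniformly distributed edge directions and that the kernel has width $n\ge e^{Cm^2}$. With probability at least $1-2^{-m}$, the optimal cost per unit edge length is then $(\pi/2)^m/n$, up to factors polynomial in $m$. Normalizing the kernel by its energy or by its largest tap replaces $\pi/2$ by $\sqrt2$ or $2$. In this regime, corner detectors and minimum-phase kernels are exponentially suboptimal for the likelihood criterion. For $\sqrt{\log n}\le m\le n^c$, we determine the logarithm of $n$ times the cost up to a constant factor, with high probability. The constant $\pi/2$ comes from an inequality of independent interest: a polynomial divisible by $(1-x_1)\cdots(1-x_m)$ has length at least $(\pi/2)^m$ times its Mahler measure, and the base is sharp.

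## 1 Introduction

Blind deconvolution with a sparsity prior needs a filter that makes the source sparse. Bronstein, Bronstein, Zibulevsky and Zeevi [2] proposed to choose this *sparsifying kernel* by minimizing their quasi maximum likelihood (ML) objective on training images. For an axis-parallel block image their numerical optimum was close to the corner detector, the product of a horizontal and a vertical difference. For tilted blocks they found oblique corner detectors [2, Section 5.4].

These experiments suggest a general rule: take one difference along each edge direction and multiply. We ask whether this rule is right, and how sparse a single convolution can make an image with many edge directions.

### 1.1 Problem formulation

A *kernel* is a finitely supported real function $T$ on $\mathbb Z^d$, where $d=2$ unless stated otherwise. We write $\delta_v$ for the unit impulse at $v$, and $\delta=\delta_0$. Integrals over tori are normalized. Put

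$$\hat T(\xi)=\sum_kT_ke^{-\mathrm ik\cdot\xi},\qquad M(T)=\exp\int\log|\hat T|.$$

The quantity $M(T)$ is the *Mahler measure*. It is multiplicative under convolution, and $M(T)\le\|\hat T\|_{L^1}\le\|T\|_2$.

With the absolute value as the prior, the objective in [2, eq. (84)] for an image $S$ is $-\log M(T)+\kappa\|T*S\|_1$, where $1/\kappa$ is the sample size. Its minimum over the multiples of $T$ is $1+\log(\kappa\|T*S\|_1/M(T))$. The optimal sparsifying kernel therefore minimizes

$$\|T*S\|_1/M(T).\tag{1}$$

Let $\mathcal T_n$ be the set of nonzero kernels with zero sum that are supported in a translate of $\{0,\dots,n\}^2$. A unit step edge with unit normal $\nu$, filtered by such a kernel, leaves the following residual per unit length:

$$\rho_\nu(T)=\int_{\mathbb R}\Big|\sum_{k\cdot\nu\le t}T_k\Big|\,dt .$$

Given normals $\nu_1,\dots,\nu_m$, put $\rho(T)=\frac1m\sum_i\rho_{\nu_i}(T)$ and

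$$E_n=\min_{T\in\mathcal T_n}\frac{\rho(T)}{M(T)},\qquad E_n^{(2)}=\min_{T\in\mathcal T_n}\frac{\rho(T)}{\|T\|_2},\qquad E_n^{(\infty)}=\min_{T\in\mathcal T_n}\frac{\rho(T)}{\|T\|_\infty}.$$

Proposition 1 below identifies $E_n$ as the large-image limit of problem (1). The quantity $E_n^{(2)}$ corresponds to the energy constraint offered as an alternative in [2, Section 5.6]. The quantity $E_n^{(\infty)}$ corresponds to predicting a pixel from the surrounding ones.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 1.2 Previous work

Edges with rational slopes can be removed exactly by differences along lattice vectors. This is the principle of directional vanishing moments [12]. Kernels with zero line sums in prescribed lattice directions are the switching components of discrete tomography, described algebraically by Hajdu and Tijdeman [5]. Determinant penalties are also used in transform learning [8].

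The dependence on the number of directions has been studied for exact switching components. Alpers and Larman [1] obtained components with $O(m^{3+\varepsilon})$ points for suitably chosen directions. Matoušek, Přívětivý and Škovroň [7] showed that almost all sets of $m$ directions require $2^{cm/\log m}$ points in the real plane. In our problem the taps lie on the lattice and the slopes are irrational, so exact cancellation is impossible. The residual $\rho$ is a sliced Wasserstein distance with finitely many projections. Tanguy, Flamary and Delon [11] study when such distances vanish.

For polynomials in one variable, the least $\ell^1$ norm (*length*) of a monic multiple is Dubickas's reduced length, studied by Schinzel [10]. Answering a question of Schinzel, Dobrowolski [4] showed that a zero on the unit circle forces the length to be at least twice the Mahler measure. We show that the corresponding bound $2^m$ in $m$ variables is false for large $m$, and we find the correct base. We know of no earlier estimate of $E_n$.

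Several of our tools are standard. Cauchy coefficients are used to produce an $\ell^1$ sum, as in stable random projections [6]. Averaging over translates is the transference method [3]. Positive-definite multipliers on sets without additive relations come from the theory of lacunary series [9].

Section 2 states the results, and Section 3 proves the polynomial inequality. Section 4 transfers it to planar kernels, and Section 5 completes the main proofs. Section 6 treats tilted blocks and isotropic training sets.

## 2 Optimal sparsification of polygons

### 2.1 The large-image limit

Let $P$ be a convex polygon whose sides have lengths $L_i$ and normals $\nu_i$. Sample its dilation as $S_{R,u}(k)=\mathbf 1_{RP}(k+u)$, and average the prior term over the sub-pixel offset:

$$J_R(T)=\int_{[0,1)^2}\|T*S_{R,u}\|_1\,du .$$

**Proposition 1** *For fixed $P$ and $n\ge1$,*

$$\lim_{R\to\infty}\frac1R\inf_T\frac{J_R(T)}{M(T)}=\min_{T\in\mathcal T_n}\frac{\sum_iL_i\rho_{\nu_i}(T)}{M(T)},$$

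*where the infimum is over all nonzero kernels supported in $\{0,\dots,n\}^2$.*

**Proof:** See Appendix A.1.

For a centrally symmetric polygon with $2m$ unit sides, the limit is $2mE_n$. Unequal sides change the cost per unit length by at most the ratio of the longest side to the shortest.

### 2.2 Main results

In Theorems 1 and 2, the normals $\nu_1,\dots,\nu_m$ are independent and uniform on the circle. The kernel may depend on them.

**Theorem 1** *Let $m\ge2$ and $n\ge e^{Cm^2}$. With probability at least $1-2^{-m}$,*

$$c\,(\pi/2)^m\le nE_n\le Cm^7(\pi/2)^m,\tag{2}$$

$$c\,m^{-1/4}\,2^{m/2}\le nE_n^{(2)}\le Cm\,2^{m/2},\tag{3}$$

$$c\,m^{-1/2}\,2^m\le nE_n^{(\infty)}\le Cm\,2^m.\tag{4}$$

*A product of $m$ two-tap differences achieves the upper bounds in (3) and (4). The upper bound in (2) holds for all directions and all $n\ge1$.*

Every product of two-tap differences satisfies $M(T)\le\|T\|_\infty$. So does every minimum-phase kernel, whose Mahler measure is the modulus of its leading tap. Under the hypotheses of the theorem, all these kernels miss the quasi ML optimum by a factor of at least $cm^{-8}(4/\pi)^m$. The product rule is thus right, up to polynomial factors, for the energy constraint, and exponentially wrong for the likelihood criterion.

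With more directions the growth slows down.

**Theorem 2** *Let $\sqrt{\log n}\le m\le n^c$, and put*

$$\Psi=\sqrt{\log n\cdot\log\Big(2+\frac{m^2}{\log n}\Big)}.$$

*With probability tending to one as $n\to\infty$, uniformly in $m$, each of $nE_n$, $nE_n^{(2)}$ and $nE_n^{(\infty)}$ lies between $e^{c\Psi}$ and $e^{C\Psi}$.*

If $\log n=o(m^2)$, then $\Psi=o(m)$. The size requirement in Theorem 1 therefore cannot be weakened to $n\ge e^{o(m^2)}$. Theorem 2 also shows that $n^{o(1)}$ random directions can be suppressed simultaneously at cost $n^{-1+o(1)}$.

The base in (2) is explained by the following result, in which a polynomial is identified with its array of coefficients.

**Theorem 3** *Every complex polynomial $F$ divisible by $(1-x_1)\cdots(1-x_m)$ satisfies*

$$\|F\|_1\ge(\pi/2)^mM(F).$$

*For every $m\ge2$ there is a nonzero real polynomial with this divisibility property and $\|F\|_1\le C\,(m\log m)\,(\pi/2)^mM(F)$.*

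### 2.3 Elementary estimates

On zero-sum kernels, $\rho_\nu$ is a translation-invariant seminorm, and

$$\rho_\nu(\delta-\delta_v)=|v\cdot\nu|,\qquad\rho_\nu(H*T)\le\|H\|_1\rho_\nu(T).\tag{5}$$

For an integer $Q\ge1$ put

$$\varepsilon_Q(\nu)=\min\{|v\cdot\nu|:\ v\in\mathbb Z^2,\ 0<|v|_\infty\le Q\}.$$

The $(Q+1)^2$ points of $\{0,\dots,Q\}^2$ project into an interval of length at most $\sqrt2Q$. This gives Dirichlet's bound

$$\varepsilon_Q(\nu)\le\sqrt2/(Q+2).\tag{6}$$

For uniform $\nu$ and $v\ne0$, the inequality $\frac2\pi\arcsin y\le y$ gives

$$\mathbb P(|v\cdot\nu|\le x)\le x/|v|_\infty.\tag{7}$$

## 3 Length and Mahler measure

### 3.1 An inequality for approximately zero sums

The Mahler measure is not a norm, so it is ill suited to induction on the number of variables. We work with the $L^1$ norm instead. Section 3.2 shows that little is lost.

**Proposition 2** *Let $F$ be a finitely supported complex function on $(\mathbb Z^d)^m$, and let $\sigma_iF$ be its sum over the $i$-th argument. Then*

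$$\|\hat F\|_{L^1}\le(2/\pi)^m\|F\|_1+\sum_{i=1}^m\|\sigma_iF\|_1.$$

**Proof:** First let $m=1$. Put $b=(2\|F\|_\infty-\|F\|_1)_+$. The triangle inequality gives $b\le|\sum_kF_k|$. Decrease the modulus of a largest coefficient by $b$. Afterwards no modulus exceeds half of the sum of the moduli.

Lay out these moduli as consecutive arcs on a circle of circumference $\|F\|_1-b$. Antipodal points lie in different arcs. Pairing them writes the modified function as a nonnegative combination of functions $u\delta_k+u'\delta_l$, with $k\ne l$ and $|u|=|u'|=1$. The total weight is $(\|F\|_1-b)/2$. The Fourier transform of each pair has $L^1$ norm $\int|1+e^{\mathrm i\theta}|=4/\pi$. Hence

$$\|\hat F\|_{L^1}\le\tfrac2\pi(\|F\|_1-b)+b\le\tfrac2\pi\|F\|_1+\Big|\sum_kF_k\Big|.$$

For general $m$, apply this inequality in the first variable with the other frequencies fixed, and integrate over those frequencies:

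$$\|\hat F\|_{L^1}\le\frac2\pi\sum_{k_1}\big\|\widehat{F(k_1,\cdot)}\big\|_{L^1}+\|\sigma_1F\|_1 .$$

Now apply the induction hypothesis to each slice $F(k_1,\cdot)$. ∎

### 3.2 Random combinations of corner detectors

A product of $m$ differences has Mahler measure $1$, although each factor has mean modulus $4/\pi$. A heavy-tailed combination of many such products turns this arithmetic mean into a geometric mean.

**Proposition 3** *Let $m\ge2$ and $A=m^2$, and let $v_1,\dots,v_m\in\mathbb Z^d$ be nonzero. For $a\in\{1,\dots,A\}^m$ put*

$$D_a=(\delta-\delta_{a_1v_1})*\cdots*(\delta-\delta_{a_mv_m}).$$

*There are real numbers $b_a$ with $\sum_a|b_a|=1$ and*

$$M\Big(\sum_ab_aD_a\Big)\ge\frac{c\,(4/\pi)^m}{m\log m}.$$

**Proof:** Put $N=A^m$ and $g(\theta)=\frac1A\sum_{a=1}^A|1-e^{\mathrm ia\theta}|$. Then

$$\mu(\xi):=\frac1N\sum_a|\hat D_a(\xi)|=\prod_ig(v_i\cdot\xi).$$

Each $v_i\cdot\xi$ is uniform modulo $2\pi$. Appendix A.2 gives $\int\log g\ge\log(4/\pi)-C(\log A)/A$, so

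$$\int\log\mu\ge m\log(4/\pi)-C.$$

Let $\gamma_a$ be independent standard Cauchy variables, and put

$$X=\frac1N\sum_a\gamma_aD_a,\qquad B=\frac1N\sum_a|\gamma_a|.$$

For fixed $\xi$, the real and imaginary parts of $\hat X(\xi)$ are Cauchy, with scales $\frac1N\sum_a|\operatorname{Re}\hat D_a(\xi)|$ and $\frac1N\sum_a|\operatorname{Im}\hat D_a(\xi)|$. One of these scales is at least $\mu(\xi)/2$. Since $\mathbb E\log|\gamma_a|=0$, we have $\mathbb E\log|\hat X(\xi)|\ge\log(\mu(\xi)/2)$. The bound $|\hat X|\le2^mB$ justifies Fubini's theorem, and

$$\mathbb E\log M(X)\ge m\log(4/\pi)-C.$$

Now take $p=1-1/\log N$, which lies in $(1/2,1)$. We have $\mathbb E|\gamma_a|^p=1/\cos(\pi p/2)\le\log N$. By subadditivity of the $p$-th power,

$$\mathbb EB^p\le N^{1-p}\log N=e\log N.$$

Jensen's inequality gives $\mathbb E\log B\le\log\log N+C$. Some realization therefore has $M(X)/B\ge c(4/\pi)^m/\log N$. Take $b_a=\gamma_a/(NB)$, and note that $\log N=2m\log m$. ∎

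**Proof of Theorem 3:** The divisibility condition says that every $\sigma_iF$ vanishes. The lower bound is then Proposition 2 with $d=1$. For the example, apply Proposition 3 to the standard basis of $\mathbb Z^m$. The resulting polynomial has length at most $2^m$. ∎

## 4 Lower bounds for planar kernels

A kernel with small $\rho_\nu$ has nearly zero sums over thin strips parallel to the edge. We show that the lattice points in $m$ random strips behave like $m$ independent variables.

### 4.1 Additive relations

For each $i$ define a norm on $\mathbb R^2$ by

$$|k|_{(i)}=n|k\cdot\nu_i|+|k|_\infty/n .$$

Call the directions *$(W,r)$-free* if the following holds: whenever $k_1+\dots+k_m=0$, with $k_i\in\mathbb Z^2$, $|k_i|_{(i)}<W$ and at most $r$ terms nonzero, all the terms are zero.

Let $\mathcal G$ be the event that $\varepsilon_n(\nu_i)\ge2^{-9}/n$ for at least half of the indices.

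**Proposition 4** *For independent uniform directions, $\mathbb P(\mathcal G)\ge1-4^{-m}$. For $W\ge1$, the directions are $(W,r)$-free with probability at least $1-(8mW^2)^r/n$.*

**Proof:** There are $8j$ lattice points with $|k|_\infty=j$. Summing (7) gives $\mathbb P(\varepsilon_n(\nu_i)<2^{-9}/n)\le2^{-6}$. Thus $\mathcal G$ fails with probability at most $2^m2^{-3m}$.

For $k\ne0$, the probability $q(k)=\mathbb P(|k|_{(i)}<W)$ is at most $W/(n|k|_\infty)$, and it vanishes when $|k|_\infty\ge Wn$. Therefore

$$\max_{k\ne0}q(k)\le W/n,\qquad\sum_{k\ne0}q(k)\le8W^2.$$

In a relation with exactly $j$ nonzero terms, the last term is determined by the others. The expected number of such relations is at most $m^j(8W^2)^{j-1}W/n$. Sum over $2\le j\le r$. ∎

### 4.2 Transport and strip windows

Fix $T\in\mathcal T_n$ and an index $i$. Match the positive and negative masses of $T$ in the order of their projections on $\nu_i$. This is the optimal transport plan on a line, and it gives

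$$T=\sum_\alpha t_\alpha(\delta_{k_\alpha}-\delta_{l_\alpha}),\qquad\sum_\alpha t_\alpha=\tfrac12\|T\|_1,\qquad\sum_\alpha t_\alpha|(k_\alpha-l_\alpha)\cdot\nu_i|=\rho_{\nu_i}(T),\tag{8}$$

with $t_\alpha>0$ and $0<|k_\alpha-l_\alpha|_\infty\le n$. It follows that

$$\rho_{\nu_i}(T)\ge\tfrac12\varepsilon_n(\nu_i)\|T\|_1\tag{9}$$

and

$$\sum_\alpha t_\alpha|k_\alpha-l_\alpha|_{(i)}\le\tau_i:=n\rho_{\nu_i}(T)+\tfrac12\|T\|_1.\tag{10}$$

Write $\bar\tau=\frac1m\sum_i\tau_i$. On $\mathcal G$, averaging (9) shows that every $T\in\mathcal T_n$ satisfies

$$\|T\|_1\le2^{11}n\rho(T),\qquad\bar\tau\le2^{11}n\rho(T).\tag{11}$$

For $W\ge1$ define windows on $\mathbb Z^2$ by

$$w_i(k)=(1-|k|_{(i)}/W)_+,\qquad\ell_i=w_i/\|w_i\|_1.$$

Appendix A.3 shows that $\|\ell_i-\ell_i*\delta_v\|_1\le100|v|_{(i)}/W$ for all $v\in\mathbb Z^2$. By (8) and (10),

$$\|T*\ell_i\|_1\le100\,\tau_i/W.\tag{12}$$

### 4.3 The Mahler measure

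**Proposition 5** *If the directions are $(8mW,m)$-free, then every $T\in\mathcal T_n$ satisfies*

$$M(T)\le\|\hat T\|_{L^1}\le2(2/\pi)^m\|T\|_1+200\,m\bar\tau/W.$$

**Proof:** Put $W'=4mW$ and $\psi(t)=(1-|t|)_+$. For $k=(k^1,k^2)\in\mathbb Z^2$ define

$$V_i(k)=\psi\Big(\frac{n\,k\cdot\nu_i}{W'}\Big)\,\psi\Big(\frac{k^1}{W'n}\Big)\,\psi\Big(\frac{k^2}{W'n}\Big).$$

This is a product of positive-definite functions, so $\hat V_i\ge0$. It is supported where $|k|_{(i)}<8mW$. On the support of $\ell_i$ it is at least $1-2W/W'=1-1/(2m)$.

For $\mathbf k=(k_1,\dots,k_m)\in(\mathbb Z^2)^m$ put

$$V(\mathbf k)=\prod_iV_i(k_i),\qquad\ell(\mathbf k)=\prod_i\ell_i(k_i),\qquad\Gamma\mathbf k=\sum_ik_i .$$

Then $\lambda:=\sum_{\mathbf k}V(\mathbf k)\ell(\mathbf k)\ge1/2$.

To a finitely supported function $F$ on $(\mathbb Z^2)^m$ associate the planar kernel

$$F^\flat(x)=\sum_{\Gamma\mathbf k=x}V(\mathbf k)F(\mathbf k).$$

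Its Fourier transform is

$$\widehat{F^\flat}(\xi)=\int\hat F(\theta)\,\hat V\big((\xi,\dots,\xi)-\theta\big)\,d\theta.$$

By freeness, $\mathbf k=0$ is the only point in the support of $V$ with $\Gamma\mathbf k=0$. Hence $\int\hat V((\xi,\dots,\xi)-\theta)\,d\xi=1$ for every $\theta$. Since $\hat V\ge0$, we obtain

$$\|\widehat{F^\flat}\|_{L^1}\le\|\hat F\|_{L^1}.\tag{13}$$

For $y\in\mathbb Z^2$ set $F_y(\mathbf k)=T(y+\Gamma\mathbf k)\,\ell(\mathbf k)$. Each $\ell_i$ is even, nonnegative and has sum one. Interchanging sums therefore gives

$$\sum_y\delta_y*F_y^\flat=\lambda T,\qquad\sum_y\|F_y\|_1=\|T\|_1,\qquad\sum_y\|\sigma_iF_y\|_1=\|T*\ell_i\|_1.$$

By (13) and Proposition 2 with $d=2$,

$$\lambda\|\hat T\|_{L^1}\le\sum_y\|\hat F_y\|_{L^1}\le(2/\pi)^m\|T\|_1+\sum_i\|T*\ell_i\|_1 .$$

Now use (12). ∎

### 4.4 The largest tap

The next bound needs only the absence of short relations, so it also applies when $m$ is large.

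**Proposition 6** *If $1\le r\le m/2$ and the directions are $(2W,2r)$-free, then every $T\in\mathcal T_n$ satisfies*

$$\|T\|_\infty\le\binom mr^{-1}\|T\|_1+\frac{2r\bar\tau}W.$$

**Proof:** Put $u_i=w_i-\delta$. This kernel takes values in $[0,1]$ and vanishes at the origin. For $I=\{i_1<\dots<i_r\}$ define

$$u_I=u_{i_1}*\cdots*u_{i_r},\qquad U_j=u_{i_1}*\cdots*u_{i_{j-1}}*w_{i_j}.$$

Repeated use of $\delta=w_i-u_i$ gives

$$\delta=\sum_{j=1}^r(-1)^{j-1}U_j+(-1)^ru_I.\tag{14}$$

Expand

$$U_j(x)=\sum_{k_1,\dots,k_{j-1}}u_{i_1}(k_1)\cdots u_{i_{j-1}}(k_{j-1})\,w_{i_j}(x-k_1-\dots-k_{j-1}).$$

For each $x$ at most one term is nonzero, since subtracting two contributing representations of $x$ would contradict freeness. So at most two tuples contribute to $U_j(x)-U_j(x')$, and

$$|U_j(x)-U_j(x')|\le2|x-x'|_{(i_j)}/W.$$

By (8) and (10), $\|U_j*T\|_\infty\le2\tau_{i_j}/W$. Convolving (14) with $T$ now gives

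$$|T(x)|\le\frac2W\sum_{i\in I}\tau_i+(u_I*|T|)(x).\tag{15}$$

Freeness also shows that a lattice point has at most one representation $\sum_{i\in I}k_i$ with $|I|=r$ and $0<|k_i|_{(i)}<W$, even when $I$ is allowed to vary. Thus $\sum_Iu_I\le1$ pointwise. Average (15) over $I$. ∎

## 5 Asymptotic performance analysis

### 5.1 Large kernels

**Proof of Theorem 1:** Take $W=m2^m$. By Proposition 4, if $n\ge e^{Cm^2}$, then with probability at least $1-2\cdot4^{-m}\ge1-2^{-m}$ the event $\mathcal G$ holds and the directions are $(8mW,m)$-free.

On this event, combine (11) with Proposition 5, and with Proposition 6 for $r=\lfloor m/2\rfloor$. Every $T\in\mathcal T_n$ satisfies

$$M(T)\le C(2/\pi)^m\,n\rho(T),\qquad\|T\|_\infty\le C\sqrt m\,2^{-m}\,n\rho(T).$$

These are the lower bounds in (2) and (4). The lower bound in (3) follows from (11) and $\|T\|_2^2\le\|T\|_1\|T\|_\infty$.

For the upper bounds in (3) and (4), let $v_i$ attain $\varepsilon_Q(\nu_i)$ with $Q=\lfloor n/m\rfloor$. The kernel $T=(\delta-\delta_{v_1})*\cdots*(\delta-\delta_{v_m})$ belongs to $\mathcal T_n$, and (5) and (6) give $n\rho(T)\le m2^m$. Since $|v_i|_{(i)}\le\sqrt2m+1$, freeness implies that the $2^m$ subset sums of the $v_i$ are distinct. Thus $\|T\|_2=2^{m/2}$ and $\|T\|_\infty=1$.

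For the upper bound in (2), let the directions be arbitrary. If $n<m^3$, the kernel $\delta-\delta_{(1,0)}$ gives $nE_n\le m^3$. Otherwise let $v_i$ attain $\varepsilon_Q(\nu_i)$ with $Q=\lfloor n/m^3\rfloor$, and take $T=\sum_ab_aD_a$ from Proposition 3. Its support has width at most $m^3Q\le n$ in each coordinate. By (5) and (6),

$$\rho_{\nu_i}(T)\le2^{m-1}m^2|v_i\cdot\nu_i|\le m^52^m/n .$$

Dividing by $M(T)$ gives $nE_n\le C(m^6\log m)(\pi/2)^m$. ∎

### 5.2 Many directions

**Proof of Theorem 2:** Assume that $n$ is large, and put

$$h=\log(2+m^2/\log n),\qquad s=\sqrt{(\log n)/h}.$$

Then $\Psi=sh$ and $s\Psi=\log n$. For $\sqrt{\log n}\le m\le n$ we also have

$$h>1,\qquad s\le\sqrt{\log n}\le\min(m,\Psi),\qquad\log m\le C\Psi .$$

*Lower bound.* Let $\eta\in(0,1/2]$ be a small absolute constant, and suppose that $m\le n^{\eta^2/3}$. Then $h\le\eta^2\log n$, so $\eta s\ge1$. Take

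$$r=\lfloor\eta s\rfloor,\qquad W=e^{\eta\Psi/4}.$$

We have $\eta s/2\le r\le m/2$ and $m/r\ge2m/\sqrt{\log n}\ge e^{h/2}$. Hence $\binom mr\ge(m/r)^r\ge W$.

By Proposition 4, the directions fail to be $(2W,2r)$-free with probability at most

$$(32mW^2)^{2r}/n\le e^{C\eta s\Psi}/n=n^{C\eta-1},$$

where $C$ does not depend on $\eta$. Fix $\eta$ so that this is at most $n^{-1/2}$. When freeness and $\mathcal G$ both hold, Proposition 6 and (11) give

$$\|T\|_2^2\le\|T\|_\infty\|T\|_1\le\frac{Cr}W\,(n\rho(T))^2.$$

Since $r\le\Psi$, this proves $nE_n^{(2)}\ge e^{c\Psi}$. Both $E_n$ and $E_n^{(\infty)}$ are at least $E_n^{(2)}$.

*Upper bound.* We use a product of narrow notch filters. Few notches meet at a typical frequency, so the high-order terms in the expansion of the product largely cancel.

Put $K=m\lceil e^\Psi\rceil$. If $2mK>n$, the kernel $\delta-\delta_{(1,0)}$ already gives the bound, because $n<e^{C\Psi}$. Otherwise put $Q=\lfloor n/(2mK)\rfloor$, so that $Q\ge n/(4mK)$. Let $v_i$ attain $\varepsilon_Q(\nu_i)$, with ties broken by a fixed rule. The $v_i$ are independent and identically distributed.

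Let

$$f(\theta)=\Big|\frac1K\sum_{a=0}^{K-1}e^{\mathrm ia\theta}\Big|^2=\sum_{|a|<K}p_ae^{\mathrm ia\theta},\qquad p_a=\frac{K-|a|}{K^2},$$

and define

$$G_i=\sum_{|a|<K}p_a\delta_{av_i},\qquad T=(\delta-G_1)*\cdots*(\delta-G_m).$$

Each $G_i$ is nonnegative with sum one, and $\hat G_i(\xi)=f(v_i\cdot\xi)\in[0,1]$. The kernel $T$ belongs to $\mathcal T_n$. Appendix A.2 gives $\int\log(1-f)\ge-C/K$, so $M(T)\ge c$. As $\hat T\ge0$, we also have

$$\|T\|_2\ge\|T\|_\infty\ge T_0=\int\hat T\ge M(T)\ge c.$$

It remains to bound $\rho(T)$. Let $T^{(j)}$ be the product with the $j$-th factor omitted. By (5) and (6),

$$n\rho_{\nu_j}(T)\le8mK^2\|T^{(j)}\|_1.\tag{16}$$

Now put $r=\lceil8s\rceil$ and $B_r=\sum_{q\le r}\binom mq$. The number $x=s/m$ satisfies $x\le1$ and $\log(1/x)\le h$. Therefore

$$B_r\le x^{-r}(1+x)^m\le e^{rh+s}\le e^{C\Psi}.$$

Write $G_I$ for the convolution of the $G_i$ with $i\in I$. With $I$ ranging over sets that do not contain $j$, define $Z$ by

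$$T^{(j)}=\sum_{|I|<r}(-1)^{|I|}G_I+Z .$$

The sum has $\ell^1$ norm at most $B_r$. Bonferroni's inequalities give $|\hat Z|\le\sum_{|I|=r}\hat G_I\le B_r$. Put $\beta(\xi)=\mathbb Ef(v_1\cdot\xi)$. By independence,

$$\mathbb E\|Z\|_2^2\le B_r^2\int\beta^r .$$

Appendix A.4 shows that $\beta\le K^{-1/4}$ outside a set of measure at most $K^3/Q^2$. Also $\beta\le1$ everywhere, and $K^{-r/4}\le e^{-2s\Psi}=n^{-2}$. Hence $\int\beta^r\le n^{-2}+K^3/Q^2$.

The kernel $Z$ has at most $(n+1)^2$ taps. By the Cauchy–Schwarz inequality,

$$\mathbb E\|T^{(j)}\|_1\le B_r+(n+1)B_r\Big(\frac1n+\frac{K^{3/2}}Q\Big)\le CB_r\,mK^{5/2}.$$

With (16), this gives $\mathbb E[n\rho(T)]\le e^{C\Psi}$. By Markov's inequality, $n\rho(T)\le e^{(C+1)\Psi}$ with probability at least $1-e^{-\Psi}$. ∎

## 6 Tilted blocks and isotropic training sets

We return to the block images of [2, Section 5.4], which have two perpendicular edge directions.

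**Proposition 7** *For the directions $\nu,\nu^\perp$ and every $n\ge2$,*

$$\tfrac\pi4\,\varepsilon_n(\nu)\le E_n\le2\,\varepsilon_{\lfloor n/2\rfloor}(\nu).$$

**Proof:** A quarter turn preserves the lattice, so $\varepsilon_n(\nu^\perp)=\varepsilon_n(\nu)$. Proposition 2 with $m=1$ gives $M(T)\le\frac2\pi\|T\|_1$, and (9) gives the lower bound. For the upper bound, let $v$ attain $\varepsilon_{\lfloor n/2\rfloor}(\nu)$, and apply (5) to $(\delta-\delta_v)*(\delta-\delta_{v^\perp})$. ∎

At $0^\circ$ and $45^\circ$ the edge cost is zero. At $15^\circ$ the slope $2-\sqrt3$ is a quadratic irrational, so $E_n$ has exact order $1/n$. At every irrational slope, $E_n$ is positive and tends to zero, so no kernel remains optimal as the permitted support grows.

Training on all rotations of an image removes this effect.

**Proposition 8** *If $\rho(T)$ is replaced by the mean of $\rho_\nu(T)$ over the whole circle, then for every $n\ge1$,*

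$$\frac3{\sqrt2\,\pi^2}\le E_n\le\frac2\pi .$$

**Proof:** The kernel $\delta-\delta_{(1,0)}$ gives the upper bound. By (8), $|\hat T(t\nu)|\le t\rho_\nu(T)$ for $t>0$. Integrate in polar coordinates over the disc of radius $\sqrt2\pi$, which contains $[-\pi,\pi]^2$. This gives $\|\hat T\|_{L^1}\le(\sqrt2\pi^2/3)\rho(T)$. ∎

For an isotropic class of large polygons, therefore, no kernel of any size improves on a single difference by a factor of three.

## 7 Conclusion

For random edge directions and sufficiently large kernels, the optimal quasi ML cost grows with the number of directions at the exponential rate $\pi/2$. Products of differences have rate $2$, and the energy constraint has rate $\sqrt2$. The three rates hold for $m\le c\sqrt{\log n}$, and all fail when $m/\sqrt{\log n}\to\infty$ within the range of Theorem 2.

The results are asymptotic, and they do not identify the smallest $m$ at which corner detectors cease to be optimal. The polynomial factors in Theorems 1 and 3 and the constants in Theorem 2 are not matched. We have not located the number of random directions at which $E_n$ stops tending to zero. Finally, the lower bounds are proved for point-sampled edges. The upper bounds also hold after any averaging by the sensor, since averaging cannot increase $J_R$.

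## A Proofs and derivations

### A.1 The large-image limit

Constants in this subsection may depend on $P$ and $n$. Combining the sum over pixels with the integral over offsets gives

$$J_R(T)=\int_{\mathbb R^2}\Big|\sum_kT_k\mathbf 1_{RP}(x-k)\Big|\,dx.$$

Suppose that $T$ has zero sum. The integrand vanishes at distance more than $2n$ from the boundary. Outside bounded neighbourhoods of the vertices, it is the response to a single half-plane. Hence

$$J_R(T)=R\sum_iL_i\rho_{\nu_i}(T)+O(\|T\|_1).$$

This bounds the upper limit in Proposition 1.

Conversely, take kernels $T_R$ with $\|T_R\|_1=1$ whose ratios $J_R/M$ are within $1$ of the infimum. Since $M(T_R)\le1$, we have $J_R(T_R)=O(R)$. Also

$$J_R(T_R)\ge R^2\operatorname{area}(P)\,\Big|\sum_kT_R(k)\Big|,$$

so the sum of $T_R$ is $O(1/R)$. Subtracting this sum from one tap changes the integral over the $2n$-neighbourhood of the boundary by $O(1)$.

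Every subsequence has a further subsequence along which $T_R\to T\in\mathcal T_n$. Along it,

$$\liminf J_R(T_R)/R\ge\sum_iL_i\rho_{\nu_i}(T),\qquad\limsup M(T_R)\le M(T),$$

the second inequality by Fatou's lemma. This bounds the lower limit. The same compactness and semicontinuity show that the minima over $\mathcal T_n$ are attained.

### A.2 Two logarithmic integrals

*The function $g$.* We use the expansion

$$|1-e^{\mathrm i\theta}|=\frac4\pi\Big(1-2\sum_{j\ge1}\frac{\cos j\theta}{4j^2-1}\Big),\qquad2\sum_{j\ge1}\frac1{4j^2-1}=1.$$

It shows that $g=\frac4\pi(1+z)$, where $\int z=0$ and $\|z\|_{L^2}\le(2A)^{-1/2}$. The set $\Omega=\{z<-1/2\}$ thus has measure at most $2/A$.

Outside $\Omega$ we have $\log(1+z)\ge z-z^2$, and $\int_{\Omega^c}z\ge0$. This region contributes at least $-1/(2A)$ to $\int\log(1+z)$. On $\Omega$ we use $g(\theta)\ge|1-e^{\mathrm i\theta}|/A$, together with

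$$\int_\Omega\log|1-e^{\mathrm i\theta}|\ge-C|\Omega|\log(e/|\Omega|).$$

This region contributes at least $-C(\log A)/A$. Hence $\int\log g\ge\log(4/\pi)-C(\log A)/A$.

*The function $f$.* For $2\pi/K\le|\theta|\le\pi$ we have $f\le(\pi/K\theta)^2\le1/4$. There $\log(1-f)\ge-2f$, and $\int f=1/K$. For $|\theta|<2\pi/K$,

$$1-f(\theta)\ge\sum_{1\le|a|\le K/2}p_a(1-\cos a\theta)\ge cK^2\theta^2 .$$

Integrating over the two regions gives $\int\log(1-f)\ge-C/K$.

### A.3 Translation of a window

Let $N_1$ count the lattice points with $|k|_{(i)}<W$, and let $N_2$ count those with $|k|_{(i)}\le W/2$. Among the former, choose a maximal family with mutual distances greater than $W/2$. The balls of radius $W/4$ about its members are disjoint and lie in a ball of radius $5W/4$. So the family has at most $25$ members, and maximality gives $N_1\le25N_2$. Hence $\|w_i\|_1\ge N_2/2\ge N_1/50$.

The difference $w_i-w_i*\delta_v$ has at most $2N_1$ nonzero values, each of modulus at most $|v|_{(i)}/W$. Dividing by $\|w_i\|_1$ gives $\|\ell_i-\ell_i*\delta_v\|_1\le100|v|_{(i)}/W$.

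### A.4 The mean notch

By (6) and (7), $\mathbb P(v_1=v)\le2/(Q|v|_\infty)$ for $0<|v|_\infty\le Q$. Consequently $\sum_v\mathbb P(v_1=v)^2\le C(\log n)/Q^2$.

Let $\Delta(\xi)=(2Q+1)^{-2}\sum_{|v|_\infty\le Q}e^{\mathrm iv\cdot\xi}$. The Cauchy–Schwarz inequality and $f^2\le f$ give

$$\beta(\xi)^2\le C\log n\sum_{|a|<K}p_a\Delta(a\xi)\le C\log n\,\Big(\frac1K+\max_{1\le a<K}|\Delta(a\xi)|\Big).$$

For $a\ne0$ we have $\int|\Delta(a\xi)|^2d\xi=(2Q+1)^{-2}$. By Chebyshev's inequality, the maximum exceeds $1/K$ on a set of measure at most $K^3/Q^2$. Outside that set, $\beta^2\le C(\log n)/K$. Since $K\ge e^{\sqrt{\log n}}$, this is at most $K^{-1/2}$ for large $n$.
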